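\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ac}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oM}{\overline{M}}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\begin{document}

\title{Learning Small Collections of Active Constraint Sets:\\
The Optimal Trade-off Between Size and Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parametric program can be solved quickly if its optimal active set is likely to lie in a short, precomputed list. Misra, Roald and Ng showed how to learn a list that misses with probability at most $\alpha$. Suppose that some $K$ active sets miss with probability at most $\alpha-\epsilon$. Their algorithm keeps every set it observes, and its list can then be longer than $K$ by a factor of order $\alpha/\epsilon$. We strengthen their guarantee to control the length of the list, and we determine what this costs. Learning and certifying a list of at most $\rho K$ sets with confidence $1-\delta$ takes
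\[
\Theta\left(\frac{K}{\epsilon}\cdot\frac{\log\big(1+(\rho-1)\alpha/\epsilon\big)}{\log\rho}+\frac{\alpha}{\epsilon^2}\log\frac1\delta\right)
\]
samples, with universal constants for all $\rho\in[1,\infty]$ with $\rho K$ integral, $\epsilon\le\alpha\le1/6$ and $\delta\le1/8$. Any fixed percentage of spare room therefore lowers the cost per active set from $\alpha/\epsilon^2$ to $\epsilon^{-1}\log(\alpha/\epsilon)$, and the logarithm is necessary. A streaming algorithm attains the bound without knowing $K$. For large $K$ and small $\epsilon$ we also find the exact leading constant for every $\rho$.
\end{abstract}

\section{Introduction}

Operators of power grids and similar systems solve the same optimization problem many times with different input parameters. \citet{misra} proposed to learn, from sampled inputs, a collection of active sets that is likely to contain the optimal one. A new input is then handled by solving one reduced problem for each member of the collection. This method has two costs:
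\begin{enumerate}
\item Offline, the optimal active set must be found for every sample.
\item Online, the work for each new input is proportional to the size of the collection.
\end{enumerate}

Their algorithm, \emph{DiscoverMass}, returns a collection of probability mass at least $1-\alpha$ with confidence $1-\delta$. Their main complexity theorem concerns systems in which $K_0$ active sets have mass $1-\alpha_0$, and bounds the number of iterations by
\begin{equation}\label{eq:mrn}
\frac{K_0\log2+\log(1/\delta_0)}{\alpha-\alpha_0}
\end{equation}
with probability $1-\delta-\delta_0$. The stopping test has a tolerance $\epsilon$ and uses at least $2\epsilon^{-2}\log(1/\delta)$ further samples. These results address the first cost. The second can be much larger than necessary. With $\alpha_0=\alpha-\epsilon$, there are systems on which order $K_0\alpha_0/\epsilon$ distinct sets are observed before their mass reaches $1-\alpha$ (Section~\ref{sec:prooflower}).

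Later work changed the stopping test and added pruning. \citet{bs21} stop by means of the Good--Turing bound of \citet{ms}. Sharper concentration bounds for the unobserved mass are given by \citet{bbo}, and \citet{colombi} study stopping rules for the largest unobserved probability. These results concern the collection of all observed outcomes. \citet{bs22} find that this collection can be too large in practice, and prune it with a heuristic that keeps the most frequent members. We use the same ranking.

Finding a small set of prescribed mass is a minimum volume set problem \citep{sn}. Standard relative deviation bounds \citep{bbl} show that the $K_0$ most frequent sets suffice after about $K_0\alpha/\epsilon^2$ samples, up to logarithms. The available guarantees thus lose a factor $\alpha/\epsilon$ in one of the two costs. We show that a constant factor in size and a logarithmic factor in samples are enough, and we determine the whole trade-off.

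Allowing an algorithm more room than its benchmark is known in caching as resource augmentation \citep{st}; see \citet{kumar} for a recent competitive analysis of frequency ranking under random requests. \citet{hsm} enlarge a sampled list of candidates in order to recover the top items when their frequencies are separated. Our results need no separation. \citet{goldreich} estimates the size of a smallest set of given mass, with access to the probabilities of queried outcomes. To our knowledge, the trade-off studied here has not been determined in these settings either.

The contributions of this paper are the following.\\
(i) We bound the mass of the $L$ most frequent active sets in terms of the best $K\le L$, with no dependence on the total number of active sets (Theorem~\ref{thm:rank}).\\
(ii) We give a streaming algorithm, \emph{SelectMass}, which has the mass guarantee of \emph{DiscoverMass} and returns a collection whose size is within any prescribed factor $\rho$ of the benchmark (Theorems~\ref{thm:valid} and~\ref{thm:stop}). Without a size limit it recovers the order of \eqref{eq:mrn}, and the cost of the test falls from order $\epsilon^{-2}\log(1/\delta)$ to $\alpha\epsilon^{-2}\log(1/\delta)$.\\
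(iii) We prove a matching lower bound for all sequential procedures and all size limits (Theorem~\ref{thm:lower}), and we identify the leading constants (Theorem~\ref{thm:sharp}).

The orders at the endpoints $\rho=1$ and $\rho=\infty$ are the familiar agnostic and realizable learning rates. The main novelty is the range between them. The paper is theoretical, and the numerical constants in the finite-sample bounds have not been tuned.

Section~\ref{sec:setting} describes the problem. Section~\ref{sec:alg} presents the algorithm and the theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:num} evaluates the trade-off numerically, and Section~\ref{sec:concl} concludes.

\section{Active Set Learning with a Size Limit}\label{sec:setting}

Consider the program $\min_x\{f(x,\omega):g_j(x,\omega)\le0\text{ for all }j\}$, which has finitely many constraints and a random input $\omega$. We assume that it has an optimal solution, chosen by a fixed rule in case of ties, and write $\ac^*(\omega)$ for the set of constraints binding there. Let $\mathcal B$ be the finite family of possible active sets. We refer to its members as \emph{labels}. The \emph{mass} of a label $i$ is $\pi_i=\p(\ac^*(\omega)=i)$, and $\pi(S)=\sum_{i\in S}\pi_i$. Each sample gives an independent draw from $\pi$. Logarithms are natural.

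\subsection{The smallest collection of a given mass}

\begin{defn}
For $0\le\beta<1$, let $K_\pi(\beta)=\min\{|T|:T\subseteq\mathcal B,\ \pi(T)\ge1-\beta\}$. Following \citet{misra}, a system has \emph{low complexity} with parameters $(\alpha_0,K_0)$ if $K_\pi(\alpha_0)\le K_0$.
\end{defn}

Given $0<\epsilon\le\alpha<1$, we put
\[
\beta=\alpha-\epsilon,\qquad A=\alpha/\epsilon .
\]
The goal is a collection of mass at least $1-\alpha$ whose size is comparable to $K_\pi(\beta)$.

\subsection{Sample complexity}

A \emph{procedure} draws samples one at a time, decides when to stop, and returns some of the labels it has observed. It may be randomized.

\begin{defn}\label{def:complexity}
For integers $1\le K\le L\le\infty$ with $K$ finite, $n^*(K,L)$ is the least $n$ for which some procedure has both of the following properties.
\begin{itemize}
\item[(a)] For every $\pi$, the probability of returning a collection of mass less than $1-\alpha$ is at most $\delta$.
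\item[(b)] For every $\pi$ with $K_\pi(\beta)\le K$, the probability of stopping within $n$ samples and returning at most $L$ labels is at least $1/2$.
\end{itemize}
\end{defn}

The procedure may depend on $K,L,\alpha,\epsilon,\delta$ and $\mathcal B$. Every finitely supported $\pi$ arises from a linear program: minimize $x$ subject to $x\ge\omega_j$ for all $j$, where $\omega$ is the $i$th unit vector with probability $\pi_i$. Here $\omega$ carries no information beyond its active set $\{i\}$. Our lower bounds therefore also hold for procedures that inspect the inputs.

\section{Algorithm to Learn a Small Collection of Active Sets}\label{sec:alg}

\begin{defn}
Rank the labels observed in $M$ samples by decreasing frequency, breaking ties by any fixed rule. The \emph{prefix} $S_{M,\ell}$ consists of the first $\ell$ of them, or of all of them if there are fewer than $\ell$.
\end{defn}

\begin{defn}
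For $A\ge1$ and $1<\rho<\infty$, the \emph{selection factor} is
\[
\Lambda(\rho,A)=\frac{\log(1+(\rho-1)A)}{\log\rho}.
\]
By continuity, $\Lambda(1,A)=A$ and $\Lambda(\infty,A)=1$.
\end{defn}

The first theorem shows that a size limit multiplies the leading term of \eqref{eq:mrn} by at most a constant times this factor.

\begin{thm}\label{thm:rank}
Let $K_\pi(\beta)\le K\le L\le\infty$ and $0<\delta<1$. Put $\rho=L/K$ and $\kappa=1/\max\{1/A,\,1-1/\rho\}$. If
\[
M\ge\frac{144\,K\Lambda(\rho,A)+32\,\kappa\log(2/\delta)}{\epsilon},
\]
then $\pi(S_{M,L})\ge1-\alpha$ with probability at least $1-\delta$.
\end{thm}

The ranking can fail when light labels appear often by chance and displace heavy ones. If $L=\rho K$, there are at least $\rho$ such intruders for each displaced label. Mass is therefore lost only if the intruders are, on average, lighter by a factor $\rho$, and such labels seldom appear often enough. The proof in Section~\ref{sec:proofrank} makes this quantitative.

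\subsection{Streaming algorithm for selecting active sets}

The algorithm uses two independent streams of samples, one for ranking and one for testing. Besides $\alpha,\epsilon,\delta$, it takes a parameter $\gamma\in(0,1/4]$ and a \emph{cap} $\mathsf L(M)$, the largest size it may return after $M$ ranking samples. Set
\[
W_j=\left\lceil\frac{2\alpha}{\gamma^2\epsilon^2}\log\frac{2j(j+1)}{\delta}\right\rceil,\qquad
M_1=W_1,\qquad M_{j+1}=\lceil(1+\gamma)M_j\rceil .
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: SelectMass.} For stages $j=1,2,\dots$:
\begin{enumerate}
\item Extend the ranking stream to $M_j$ samples and the test stream to $W_j$ samples.
\item For each $\ell$, let $R_j(\ell)$ be the fraction of the test samples that lie outside $S_{M_j,\ell}$.
\item If $R_j(\ell)\le\alpha-\gamma\epsilon$ for some $\ell\le\mathsf L(M_j)$, return $S_{M_j,\ell}$ for the least such $\ell$.
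\end{enumerate}
\end{minipage}}
\end{center}

\begin{thm}\label{thm:valid}
For every system and every cap, the probability that \emph{SelectMass} returns a collection of mass less than $1-\alpha$ is at most $\delta/2$.
\end{thm}

Testing all prefixes costs no more than testing one, because they are nested. This device is familiar from split conformal prediction \citep{vovk}.

\subsection{Low-complexity systems}

A constant cap describes a fixed online budget. To compete with the unknown $K_\pi(\beta)$, we let the cap grow instead. Given $\rho\in[1,\infty]$ and an increasing, unbounded function $\oM$ on the positive integers, the \emph{growing cap} is
\begin{equation}\label{eq:cap}
\mathsf L(M)=\max\{\lceil\rho k\rceil:\oM(k)\le M\},\qquad\max\emptyset=0 .
\end{equation}

\begin{thm}\label{thm:stop}
Let $\gamma=1/4$. There is a universal constant $C$ for which the following statements hold. Sample counts include both streams.
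\begin{itemize}
\item[(a)] Use a constant cap $L\le\infty$. Suppose that the system has low complexity with parameters $(\alpha_0,K_0)$, where $K_0\le L$ and $\Delta=\alpha-\alpha_0\ge\epsilon$. With probability at least $1-\delta$, \emph{SelectMass} returns at most $L$ active sets of total mass at least $1-\alpha$, and the number of samples is at most
\[
C\left(\frac{K_0}{\Delta}\,\Lambda\Big(\frac L{K_0},\frac\alpha\Delta\Big)+\frac{\alpha}{\epsilon^2}\log\frac8\delta\right).
\]
\item[(b)] Use the growing cap with $\oM(k)=\epsilon^{-1}\big(576\,k\Lambda(\rho,A)+128\,A\log(8/\delta)\big)$. Consider any system and let $K=K_\pi(\beta)$. With probability at least $1-\delta$, \emph{SelectMass} returns at most $\lceil\rho K\rceil$ active sets of total mass at least $1-\alpha$, and the number of samples is at most
\[
C\left(\frac K\epsilon\,\Lambda(\rho,A)+\frac{\alpha}{\epsilon^2}\log\frac8\delta\right).
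\]
\end{itemize}
\end{thm}

Neither version is given the complexity parameters of the system. Part (a) with $L=\infty$ is the counterpart of \eqref{eq:mrn}. A condition such as $\Delta\ge\epsilon$ is also needed by \emph{DiscoverMass}, whose test waits for an observed miss rate below $\alpha-\epsilon$. In part (b), a large output is evidence that the system has high complexity, since the size guarantee gives a lower confidence bound on $K_\pi(\beta)$.

\subsection{Optimality}

No procedure improves on these rates, even if it knows $K$.

\begin{thm}\label{thm:lower}
There are universal constants $c,C>0$ such that, for all $0<\epsilon\le\alpha\le1/6$, $0<\delta\le1/8$ and $1\le K\le L\le\infty$,
\[
c\ \le\ \frac{n^*(K,L)}{K\epsilon^{-1}\Lambda(L/K,A)+\alpha\epsilon^{-2}\log(1/\delta)}\ \le\ C .
\]
\end{thm}

For example, as $A\to\infty$, the first term keeps the order $K/\epsilon$ of \eqref{eq:mrn} if and only if $L/K$ is at least a fixed positive power of $A$.

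The last theorem gives the leading constants. Let $\Phi$ be the standard normal distribution function and $g=\max_{\xi>0}\xi\Phi(-\xi)=0.16997\ldots$. For $1<\rho<\infty$, let $\theta(\rho)$ be the positive root of $e^\theta-1=\rho\theta$. Define
\[
c_\rho(\epsilon)=
\begin{cases}
4g^2\alpha/\epsilon^2,&\rho=1,\\
\log(1/\epsilon)/(\theta(\rho)\,\epsilon),&1<\rho<\infty,\\
1/(e\epsilon),&\rho=\infty.
\end{cases}
\]

\begin{thm}\label{thm:sharp}
Fix $\alpha\le1/6$, $\delta\le1/8$, $\rho\in[1,\infty]$ and $\zeta\in(0,1)$. For each sufficiently small $\epsilon$, and then for all sufficiently large $K$,
\[
(1-\zeta)\,c_\rho(\epsilon)K\ \le\ n^*(K,\lceil\rho K\rceil)\ \le\ (1+\zeta)\,c_\rho(\epsilon)K .
\]
\emph{SelectMass} attains the upper bound with probability at least $1-\delta$, for a choice of $\gamma$ and of a growing cap that do not depend on $K$.
\end{thm}

Thus, in this limit, the coefficient $\log2$ in \eqref{eq:mrn} can be replaced by $1/e$ with the test samples included, and by nothing smaller. The number $1/e$ is the constant for the expected missing mass found by \citet{bk}. The number $g$ also governs the minimax excess risk in agnostic classification \citep{kp}.

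\section{Proofs}\label{sec:proofs}

Throughout, $\eta=\rho-1$, $N_i$ is the number of occurrences of label $i$ among the $M$ ranking samples, and $N(D)=\sum_{i\in D}N_i$. Other auxiliary symbols are local to each subsection.

We first record some properties of $\Lambda=\Lambda(\rho,A)$. It suffices to check them for $1<\rho<\infty$. Since $\rho\le1+\eta A\le\rho^A$, we have $1\le\Lambda\le A$. The factor is nondecreasing in $A$, and $\Lambda(\rho,2A)\le2\Lambda(\rho,A)$. It is nonincreasing in $\rho$, because it solves $(\rho^\Lambda-1)/(\rho-1)=A$, and the left side is increasing in $\Lambda$ and nondecreasing in $\rho$ for $\Lambda\ge1$. Finally,
\begin{equation}\label{eq:lambda}
\log(1+Ap)\le\Lambda\max\{\log\rho,p\}\quad(p\ge0),\qquad\qquad\kappa\log2\le2\Lambda .
\end{equation}
The first inequality is immediate for $p\le\eta$. For $p\ge\eta$, concavity bounds its left side by $(p/\eta)\Lambda\log\rho\le\Lambda p$. For the second, if $\rho\ge2$ then $\kappa\le2$. If $\rho\le2$, take $p=1/A$ in the first and use $\log\rho\le2(1-1/\rho)$.

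\subsection{Proof of Theorem~\ref{thm:rank}}\label{sec:proofrank}

Discard labels of zero mass, and fix $T$ with $|T|\le K$ and $\pi(T^c)\le\beta$. Put
\[
s=\log(2/\delta),\qquad H=K\log2+s,\qquad h=M\epsilon/4,\qquad\sigma=1-1/\rho .
\]
The hypothesis reads $h\ge36K\Lambda+8\kappa s$. By \eqref{eq:lambda}, it implies $h\ge2\kappa H$.

\paragraph{Step 1: displaced labels have large counts.}
By the binomial Chernoff bound and a union bound over the subsets of $T$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:head}
N(D)\ge M\pi(D)-\sqrt{2HM\pi(D)}\qquad\text{for all }D\subseteq T .
\end{equation}
Suppose that \eqref{eq:head} holds and that $S=S_{M,L}$ has mass less than $1-\alpha$. Let $D=T\setminus S$, $J=S\setminus T$ and $w=M\pi(J)$. Then $\pi(D)-\pi(J)>\epsilon$, so $M\pi(D)>v:=w+4h$. Since $v\le M\alpha=4Ah$,
\[
2Hv\le vh/\kappa\le\max\{4h^2,\sigma vh\}\le\max\{2h,\sigma v/2\}^2 .
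\]
The function $x-\sqrt{2Hx}$ increases for $x\ge H/2$. Hence
\begin{equation}\label{eq:ND}
N(D)\ge\min\{w+2h,\ (1-\sigma/2)v\}>0 .
\end{equation}
Some observed label is therefore missing from $S$. This is impossible for $L=\infty$, which settles that case. From now on $L<\infty$ and $|S|=L$.

\paragraph{Step 2: so do the intruders.}
We have $|J|\ge L-K+|D|\ge\rho|D|$, because $|D|\le K$. Every label of $J$ is ranked above every label of $D$, so $N_j\ge N(D)/|D|\ge\rho N(D)/|J|$ for $j\in J$. Put $r=(1+\rho)/2=\rho(1-\sigma/2)$. By \eqref{eq:ND}, the event
\[
F_J=\{N_j\ge y/|J|\text{ for all }j\in J\},\qquad y=r\big(M\pi(J)+2h\big),
\]
occurs. It remains to show that $\sum_J\p(F_J)\le\delta/2$, where the sum is over all deterministic $J\subseteq T^c$ with $1\le|J|\le L$.

\paragraph{Step 3: a weighted union bound.}
Fix such a $J$, and let $m=|J|$ and $w=M\pi(J)>0$. We may assume $m\le M$, since otherwise $F_J$ is empty. Differentiating the multinomial generating function once in each coordinate of $J$ gives, for $z\ge1$,
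\[
\E\Big[z^{N(J)-m}\prod_{j\in J}N_j\Big]
=\frac{M!}{(M-m)!}\big(1+(z-1)\pi(J)\big)^{M-m}\prod_{j\in J}\pi_j
\le M^me^{(z-1)w}\prod_{j\in J}\pi_j .
\]
On $F_J$ the integrand is at least $z^{y-m}(y/m)^m$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\p(F_J)\le m^m\Big(\frac{M\alpha}{y}\Big)^me^{-I}\prod_{j\in J}\frac{\pi_j}{\alpha},
\qquad I=(y-m)\log z-(z-1)w .
\end{equation}
Let $p=h/(w+h)\in[1/(4A),1)$ and choose $z=r/(1-p)$. Since $m\le L\le2rK\le rh$, we have $y-m\ge rh/p$. Also $zw=rh/p$ and $w=h/p-h$. Therefore
\begin{align*}
I&\ge\frac hp(r\log r-r+1)-h-\frac{rh}{p}\log(1-p)\\
&\ge h(r\log r-r+1)-h+rh\Big(1+\frac p2\Big)
=rh\Big(\log r+\frac p2\Big)\ \ge\ \frac{rh}2(\log\rho+p),
\end{align*}
where we used $r\log r-r+1\ge0$ and $r\ge\sqrt\rho$. Now $\log\rho+p\ge\max\{\sigma,1/(4A)\}\ge1/(4\kappa)$, so the hypothesis on $h$ gives
\begin{equation}\label{eq:I}
I\ge18rK\Lambda(\log\rho+p)+s .
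\end{equation}

For the prefactor in \eqref{eq:markov}, note that $m^m\le e^mm!$ and $M\alpha/y\le4Ap$. Moreover $8ex\le(1+x)^9$ for $x>0$, since the minimum of $(1+x)^9/x$ is $8(9/8)^9>8e$. With \eqref{eq:lambda} and $m\le2rK$, these facts yield
\[
m^m(M\alpha/y)^m\le2^{-m}m!\,(8eAp)^m\le2^{-m}m!\,\exp\{18rK\Lambda(\log\rho+p)\}.
\]
Combining this with \eqref{eq:I},
\[
\sum_J\p(F_J)\le e^{-s}\sum_{m\ge1}2^{-m}\,m!\sum_{\substack{J\subseteq T^c\\|J|=m}}\prod_{j\in J}\frac{\pi_j}\alpha
\le e^{-s}\sum_{m\ge1}2^{-m}\Big(\frac{\pi(T^c)}{\alpha}\Big)^m\le\frac\delta2 .
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:valid}}

Regard both streams as infinite, so that every stage is defined whether or not it is reached. Let $R$ be the mean of $W_j$ independent Bernoulli$(q)$ variables. The Bernoulli divergence satisfies $\mathrm{kl}(x,q)\ge(x-q)^2/(2\max\{x,q\})$. The Chernoff bound and monotonicity in $q$ then give
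\begin{align}
\p(R\le\alpha-\gamma\epsilon)&\le\frac{\delta}{2j(j+1)}&&\text{if }q\ge\alpha,\label{eq:size}\\
\p(R>\alpha-\gamma\epsilon)&\le\frac{\delta}{2j(j+1)}&&\text{if }q\le\alpha-2\gamma\epsilon.\label{eq:power}
\end{align}
Condition on the ranking stream. At stage $j$, consider the longest prefix of mass less than $1-\alpha$, which may be empty. If any prefix of mass less than $1-\alpha$ passes the test, this one passes too. Apply \eqref{eq:size} to it and sum over $j$.\qed

\subsection{Proof of Theorem~\ref{thm:stop}}\label{sec:proofstop}

We begin with an observation that holds for every $\gamma$. Suppose that $M^\circ$ and $\ell$ satisfy
\begin{equation}\label{eq:suff}
\p\big(\pi(S_{M,\ell})<1-\alpha+2\gamma\epsilon\big)\le\delta/4\qquad\text{for all }M\ge M^\circ .
\end{equation}
Let $j$ be the first stage with $M_j\ge M^\circ$. By \eqref{eq:power}, the prefix $S_{M_j,\ell}$ passes the test with probability at least $1-\delta/2$. Since $W_j\le jW_1$ and $M_j\ge(1+\gamma)^{j-1}W_1$, the number of samples used through this stage is
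\begin{equation}\label{eq:total}
M_j+W_j\le\big(1+j(1+\gamma)^{1-j}\big)\max\{W_1,\ (1+\gamma)M^\circ+1\}.
\end{equation}
For $\gamma=1/4$ the first factor is at most $4$.

For part (a), apply Theorem~\ref{thm:rank} with $(\alpha-\epsilon/2,\ \Delta-\epsilon/2,\ \delta/4)$ in place of $(\alpha,\epsilon,\delta)$. The new tolerance is at least $\Delta/2$, and the new values of $A$ and $\kappa$ are at most $2\alpha/\Delta$. So \eqref{eq:suff} holds with $\ell=L$ and
\[
M^\circ=\Delta^{-1}\big(576\,K_0\Lambda(L/K_0,\alpha/\Delta)+128(\alpha/\Delta)\log(8/\delta)\big).
\]
The claim follows from \eqref{eq:total} and Theorem~\ref{thm:valid}.

For part (b), take $\Delta=\epsilon$ in the same calculation. Since $\Lambda$ is nonincreasing in $\rho$, \eqref{eq:suff} holds with $\ell=\lceil\rho K\rceil$ and $M^\circ=\oM(K)$. Before stage $j$ the cap \eqref{eq:cap} is at most $\ell$, so an earlier output has at most $\ell$ members. At stage $j$ the cap is at least $\ell$. If that stage is reached and $S_{M_j,\ell}$ passes, the algorithm stops and returns this prefix or a shorter one. Again \eqref{eq:total} and Theorem~\ref{thm:valid} finish the proof.\qed

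\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

The upper bound is Theorem~\ref{thm:stop}(a) with $\alpha_0=\beta$. For the lower bound, take a procedure that satisfies Definition~\ref{def:complexity} with $n$ samples. Say that it \emph{succeeds} if it stops within $n$ samples and returns at most $L$ labels of total mass at least $1-\alpha$. Whenever $K_\pi(\beta)\le K$, it succeeds with probability at least $1/2-\delta\ge1/4$. We use the following standard consequence of the data processing inequality, valid for every event $E$:
\begin{equation}\label{eq:dpi}
P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2 .
\end{equation}
In each construction below, all mass not otherwise assigned goes to one \emph{heavy} label.

\paragraph{Step 1: the cost of certification.}
Let $\pi^0$ and $\pi^1$ spread masses $\beta$ and $\alpha+\epsilon$, respectively, uniformly over the same $R$ labels, where $n(\alpha+\epsilon)/R<\epsilon$. Under $\pi^1$, the labels seen in $n$ samples always have mass less than $1-\alpha$. Stopping within $n$ samples thus has probability at most $\delta$ under $\pi^1$. It has probability at least $1/2$ under $\pi^0$, since $K_{\pi^0}(\beta)=1$. Also
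\[
\mathrm{KL}(\pi^0\|\pi^1)\le\frac{4\epsilon^2}{(\alpha+\epsilon)(1-\alpha-\epsilon)}\le\frac{6\epsilon^2}\alpha .
\]
By \eqref{eq:dpi} and $\delta\le1/8$, we get $n\ge\alpha\log(1/\delta)/(36\epsilon^2)$. Since $\Lambda\le A$, this proves the theorem for $K\le12$. From now on $k=K-1\ge12$, and it suffices to bound $n$ below by a constant multiple of $k\Lambda/\epsilon$.

\paragraph{Step 2: the cost of discovery.}
Give $k$ labels mass $2\epsilon/k$ each, and spread mass $\beta$ uniformly over $R$ other labels, where $n\beta/R\le\epsilon/2$. Then $K_\pi(\beta)\le K$. If $Z$ of the first $n$ samples fall on the $k$ labels, the unobserved mass is at least $\beta-\epsilon/2+2\epsilon(1-Z/k)$. Success therefore requires $Z\ge k/4$. As $\E Z=2n\epsilon$, Markov's inequality gives $n\ge k/(32\epsilon)$. This settles the case $\Lambda\le2$.

The same system justifies the remark in the introduction about keeping every observed label. For large $k$ and much larger $R$, the first $\lfloor k/(10\epsilon)\rfloor$ samples have $Z<k/4$ with high probability. They then have mass less than $1-\alpha$, yet they already contain order $k\beta/\epsilon$ distinct labels.

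\paragraph{Step 3: the cost of selection.}
Let $\Lambda>2$. Then $\rho=L/K$ is finite, $A>2$ and $\beta>\alpha/2$. Put
\[
b=\lceil30\rho^\Lambda\rceil=\lceil30(1+\eta A)\rceil,\qquad
q=\frac\beta{k(b-1)},\qquad
d=\frac{4\epsilon}{kq}\le240\Big(\eta+\frac1A\Big).
\]
Take $k$ blocks of $b$ labels. In each block, independently, choose one \emph{good} label uniformly at random. Give it mass $q(1+d)$, and give the other labels of the block mass $q$. Let $\mathcal G$ be the set of good labels. For every $\mathcal G$, we have $K_\pi(\beta)\le K$, and the heavy label has mass at least $1-2\beta-4\epsilon>\alpha$.

A successful output $S$ must contain the heavy label, so it has at most $L-1$ others. Consequently
\[
\beta+\epsilon\ \ge\ 1-\pi(S)\ \ge\ \beta-q(L-K)+4\epsilon\big(1-|S\cap\mathcal G|/k\big).
\]
Here $q(L-K)\le2\eta\alpha/(b-1)\le\epsilon$. Thus success implies the event $E$ that the procedure stops within $n$ samples with $|S|\le L$ and $|S\cap\mathcal G|\ge k/2$.

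For a fixed $S$ with $|S|\le L$, the variable $|S\cap\mathcal G|$ is a sum of independent Bernoulli variables, and its mean is at most $L/b\le k\rho^{1-\Lambda}/15$. The Chernoff bound gives
\[
\p(|S\cap\mathcal G|\ge k/2)\le\big(2e\rho^{1-\Lambda}/15\big)^{k/2}\le e^{-kV/2},
\qquad V=1+(\Lambda-1)\log\rho .
\]
The mutual information between $\mathcal G$ and one sample is
\[
kq\big[(1+d)\log(1+d)-(b+d)\log(1+d/b)\big]\le kqd\log(1+d)\le960\,\epsilon\,(\log\rho+1/A).
\]
The first inequality uses $(b+d)\log(1+d/b)\ge d\ge\log(1+d)$. The second uses $\log(1+d)\le240\log(\rho+1/A)$. The samples are independent given $\mathcal G$, so $n$ of them carry at most $n$ times this information.

Apply \eqref{eq:dpi} to $E$. Let $P$ be the joint law of $\mathcal G$ and the data, including the randomness of the procedure, and let $Q$ be the product of the two marginals. We obtain
\[
kV/8\le960\,n\epsilon(\log\rho+1/A)+\log2 .
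\]
Finally, $\log2\le kV/16$ because $k\ge12$, and $V\ge(\Lambda-1)(\log\rho+1/A)$ because $\Lambda\le A$. Hence $n\ge k(\Lambda-1)/(15360\,\epsilon)$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $Y_\lambda$ be a Poisson variable with mean $\lambda$ and law $P_\lambda$. For integers $t\ge1$ and real $u\ge0$, define
\[
a(t,u)=\sup_{\lambda>0}\,(\lambda-u)^+\,\p(Y_\lambda\le t),\qquad
b(t,u)=\sup_{\lambda>0}\frac{(u-\lambda)^+}{\lambda}\,\p(Y_\lambda\ge t).
\]
For $\rho<\infty$ put
\[
\Psi(x)=\max\Big\{\frac1e,\ \sup_{t\ge1}\inf_{u\ge0}\big[a(t,u)+x\,b(t,u)-\eta u\big]\Big\},
\]
and for $\rho=\infty$ put $\Psi=1/e$. The symbols $o_\p$ and $O_\p$ refer to $K\to\infty$ with all other parameters fixed.

\paragraph{Step 1: a bound for large $K$.}
Consider any sequence of systems with $K_\pi(\beta)\le K$, $K\to\infty$ and $M/K\to c\in(0,\infty)$. We claim that $S=S_{M,\lceil\rho K\rceil}$ satisfies
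\begin{equation}\label{eq:lln}
1-\pi(S)\le\beta+\Psi(\alpha c)/c+o_\p(1).
\end{equation}
Define $T,D,J$ as in Section~\ref{sec:proofrank} and let $\lambda_i=M\pi_i$. Fix numbers $u_t\ge0$ with $u_0=0$, and set
\[
Z_t=\sum_{i\in T}(\lambda_i-u_t)^+\one\{N_i\le t\}+\sum_{j\notin T}(u_t-\lambda_j)^+\one\{N_j\ge t\}.
\]
If $S$ contains every observed label, then $M(\pi(T)-\pi(S))\le Z_0$. Otherwise $|J|\ge|D|+\eta K$, and the smallest count $t$ in $S$ lies in $[1,M/K]$. In that case
\[
M\big(\pi(T)-\pi(S)\big)=\sum_{i\in D}(\lambda_i-u_t)+\sum_{j\in J}(u_t-\lambda_j)-u_t(|J|-|D|)\le Z_t-\eta Ku_t .
\]
Only boundedly many values of $t$ can occur, so it suffices to study $Z_t$ for fixed $t$.

We have $\p(N_i\le t)\le2^te^{-\lambda_i/2}$, and $\p(N_j\ge t)\le\lambda_j$ for $t\ge1$. Multinomial counts are negatively associated \citep{jp}. In particular, functions of two different counts that are monotone in the same direction have nonpositive covariance. Each of the two sums in $Z_t$ therefore has variance $O(K)$, and $Z_t=\E Z_t+o_\p(K)$.

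Clearly $\E Z_0\le\sum_{i\in T}\lambda_ie^{-\lambda_i}\le K/e$. For $t\ge1$, we use Le Cam's bound $\lambda_i^2/M$ on the total variation distance between $N_i$ and $Y_{\lambda_i}$. Each term of the first sum exceeds its Poisson counterpart in expectation by at most $\min\{\lambda_i^3/M,\ 2^t\lambda_ie^{-\lambda_i/2}\}$, which tends to zero uniformly in $\lambda_i$. The total error in the second sum is at most $u_t^2$. Thus
\[
\E Z_t\le Ka(t,u_t)+M\alpha\,b(t,u_t)+o(K).
\]
Choosing each $u_t$ arbitrarily close to optimal proves \eqref{eq:lln}.

\paragraph{Step 2: the growth of $\Psi$.}
We show that, as $x\to\infty$,
\begin{equation}\label{eq:psi}
\Psi(x)\le(1+o(1))\frac{\log x}{\theta(\rho)}\quad(1<\rho<\infty),\qquad
\Psi(x)\le(2g+o(1))\sqrt x\quad(\rho=1).
\end{equation}
Markov's inequality and $\E(Y_\lambda-\lambda)^4=3\lambda^2+\lambda$ give, for $y>0$,
\begin{equation}\label{eq:tails}
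\begin{aligned}
\lambda^{-1}(t-\lambda)\,\p(Y_\lambda\ge t)&\le4y^{-3}/\sqrt t&&\text{if }\lambda\le t-y\sqrt t,\\
(\lambda-t)\,\p(Y_\lambda\le t)&\le16y^{-3}\sqrt t&&\text{if }\lambda\ge t+y\sqrt t\text{ and }y\le\sqrt t .
\end{aligned}
\end{equation}
The second line uses that $4\lambda^2/(\lambda-t)^3$ decreases for $\lambda>t$. Taking $y=1$ and using $\p(Y_\lambda\ge t)\le\lambda/t$, we find
\begin{equation}\label{eq:ab}
a(t,u)\le16\sqrt t+(t-u)^+,\qquad b(t,u)\le4/\sqrt t+(u-t)^+/t .
\end{equation}

First let $1<\rho<\infty$. Fix $r\in(1,\rho)$, and put $\theta=\theta(r)$ and $z=e^\theta$. Since $\E[Y_\lambda z^{Y_\lambda-1}]=\lambda e^{r\theta\lambda}$, Markov's inequality gives $b(t,u)\le ze^{-\theta(t-ru)}$ for $u\le t$. Let $t_0=(\log x)/\theta$ and choose $u=(t-t_0)^+/r$. Then $x\,b(t,u)\le z$; this includes the case $u=0$, where $b$ vanishes. By \eqref{eq:ab} and $t\le t_0+ru$,
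\[
a(t,u)-\eta u\le t_0+16\sqrt{t_0}+16\sqrt{ru}-(\rho-r)u\le t_0+16\sqrt{t_0}+O(1),
\]
uniformly in $t$. Letting $r\uparrow\rho$ proves the first part of \eqref{eq:psi}.

Now let $\rho=1$. It suffices to treat sequences $x\to\infty$, $t=t(x)$ along which $s=\sqrt{t/x}$ converges in $[0,\infty]$. If $s\to0$, take $u=(t-\sqrt{t/s})^+$. If $s\to\infty$, take $u=t+\sqrt{st}$. By \eqref{eq:tails} and \eqref{eq:ab}, the ratio $(a+xb)/\sqrt x$ is at most $16s+5\sqrt s$ in the first case and $4/s+17/\sqrt s$ in the second. Both bounds tend to zero.

Suppose that $s\to s_0\in(0,\infty)$, so that $t\to\infty$. Take $u=t+y\sqrt t$ for a fixed real $y$, and define $G(y)=\sup_\xi(y-\xi)\Phi(\xi)$. For $\lambda=t+\xi\sqrt t$, the central limit theorem applies uniformly on bounded sets of $\xi$, and \eqref{eq:tails} controls the remaining $\xi$. Hence
\[
\big(a(t,u)+x\,b(t,u)\big)/\sqrt x\ \longrightarrow\ s_0G(-y)+G(y)/s_0 .
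\]
For $\xi<y$ and $\xi'<-y$ with average $\bar\xi$, the arithmetic--geometric mean inequality and the log-concavity of $\Phi$ give
\[
(y-\xi)(-y-\xi')\Phi(\xi)\Phi(\xi')\le\bar\xi^{\,2}\Phi(\bar\xi)^2\le g^2 .
\]
So $G(y)G(-y)\le g^2$. The function $G$ is positive, finite and convex, and $G(y)\ge y/2$. It follows that $G(y)/G(-y)$ takes every positive value. Choose $y$ so that this ratio is $s_0^2$. The limit above is then $2\sqrt{G(y)G(-y)}\le2g$, which proves \eqref{eq:psi}.

\paragraph{Step 3: the upper bound.}
Let $c_0=(1+\zeta)c_\rho(\epsilon)$, and choose $\gamma\le\min\{\zeta,1/4\}$ with $1-2\gamma>(1+\zeta)^{-1/2}$. For small $\epsilon$, \eqref{eq:psi} (or $\Psi=1/e$, if $\rho=\infty$) gives
\[
\Psi(\alpha c)/c<(1-2\gamma)\epsilon\qquad\text{for all }c\ge c_0 .
\]
We claim that there is a constant $m_0$ such that \eqref{eq:suff} holds with $\ell=\lceil\rho K\rceil$ and $M^\circ=c_0K+m_0$, for all $K$ and all $\pi$ with $K_\pi(\beta)\le K$. Otherwise there are counterexamples $(K,M,\pi)$ with $M-c_0K\to\infty$. Theorem~\ref{thm:rank} forces $M=O(K)$ along them. Thus $K\to\infty$, and $M/K\to c\ge c_0$ along a subsequence. This contradicts \eqref{eq:lln}.

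Run \emph{SelectMass} with $\oM(k)=c_0k+m_0$. The argument of Section~\ref{sec:proofstop} gives the size and mass guarantees. As $K\to\infty$, the stage $j$ in \eqref{eq:total} tends to infinity, so the number of samples is at most $(1+\gamma+o(1))c_0K$. Since $\zeta$ is arbitrary, the upper bound follows.

\paragraph{Step 4: a random system.}
For the lower bound we use Poisson sampling with independent, approximately normalized weights, a device used for instance by \citet{wy}. Let $c=(1-\zeta)c_\rho(\epsilon)$. Fix $0<\mu<\lambda$ with $\lambda/c+\beta<1$, and put $B=c\beta/\mu$ and $k=K-K^{2/3}$. Take $\lfloor(1+B)k\rfloor$ labels, each independently \emph{good} with probability $1/(1+B)$ and \emph{bad} otherwise. Good labels have weight $\lambda$, bad labels have weight $\mu$, and one further label has weight $K(c-\lambda-c\beta)$. Let $\pi$ be proportional to the weights.

The numbers of good and bad labels are $k+O_\p(\sqrt K)$ and $Bk+O_\p(\sqrt K)$. The total weight is $\Sigma=cK-(\lambda+c\beta)K^{2/3}+O_\p(\sqrt K)$. Hence $\beta\Sigma$ exceeds the weight of the bad labels by $\beta(c-\lambda-c\beta)K^{2/3}+O_\p(\sqrt K)$. It follows that $K_\pi(\beta)\le K$ with probability tending to one.

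Give the labels independent Poisson counts with means equal to their weights. In random order, these observations form an i.i.d.\ sample from $\pi$ of length $cK+o_\p(K)$. Suppose that $n^*(K,\lceil\rho K\rceil)\le c'K$ for some $c'<c$ and infinitely many $K$. Run the corresponding procedure on this sample. Let $S$ be its output, or $S=\emptyset$ if it exhausts the sample or exceeds the size limit. Then $\pi(S)\ge1-\alpha$ with probability at least $1/4$ for large $K$ in this sequence.

Let $Kf_1$ and $Kf_0$ be the numbers of good and bad labels in $S$. Then $f_0+f_1\le\rho+1/K$ and
\begin{equation}\label{eq:miss}
1-\pi(S)\ge\beta+\frac{\lambda(1-f_1)-\mu f_0}{c}-o_\p(1).
\end{equation}
Moreover, for every fixed $\nu>0$,
\begin{equation}\label{eq:np}
f_1-\nu f_0\le\sum_{y\ge0}\big(P_\lambda(y)-\nu BP_\mu(y)\big)^++o_\p(1).
\end{equation}
To see this, condition on the counts and on the auxiliary randomness. This fixes $S$, and the types of the labels remain independent. Let $q_i$ be the conditional probability that label $i$ is good. Then $K(f_1-\nu f_0)$ has conditional variance $O(K)$ and conditional mean at most $\sum_i(q_i-\nu(1-q_i))^+$. The terms of this sum are bounded and i.i.d., and the law of large numbers gives \eqref{eq:np}.

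\paragraph{Step 5: the choice of weights.}
We now choose $\lambda$ and $\mu$ so that the fraction in \eqref{eq:miss} exceeds $\epsilon$ by a fixed margin, with probability tending to one. Here $o(1)$ and $\sim$ refer to $\epsilon\to0$, and we omit the $o_\p(1)$ terms, which vanish first. In each case $\lambda/c+\beta<1$ for small $\epsilon$.

If $1<\rho<\infty$, let $\theta=\theta(\rho)$ and $z=e^\theta>\rho$, and choose
\[
\mu=\frac{(1-\zeta/2)\log(1/\epsilon)}{\theta(z-\rho)},\qquad\lambda=z\mu,\qquad\nu=\frac1{\log(1/\epsilon)} .
\]
Then $\log(\nu B)\sim\log(1/\epsilon)$. The log-likelihood ratio of $P_\lambda$ to $P_\mu$ at $y$ is $\theta y-\rho\theta\mu$. Under $P_\lambda$ it has mean $(1-\zeta/2)\log(1/\epsilon)$ and variance $O(\log(1/\epsilon))$. The sum in \eqref{eq:np} is at most the probability that it exceeds $\log(\nu B)$, which is $o(1)$. Since $f_0\le\rho$, we get $f_1=o(1)$. The fraction in \eqref{eq:miss} is therefore at least
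\[
\frac{\mu(z-\rho-o(1))}{c}\sim\frac{1-\zeta/2}{1-\zeta}\,\epsilon .
\]

If $\rho=1$, let $\xi_*$ attain the maximum that defines $g$. Choose $\mu=c\beta$, $\lambda=\mu+2\xi_*\sqrt\mu$ and $\nu=1$. Then $B=1$, and the sum in \eqref{eq:np} is the total variation distance $\tau$ between $P_\lambda$ and $P_\mu$. Their likelihood ratio is monotone, so $\tau$ is the largest gap between their distribution functions. By the central limit theorem, $\tau\to1-2\Phi(-\xi_*)$. From $f_1+f_0\le1$ and $f_1-f_0\le\tau$, the fraction is at least
\[
\frac{(\lambda-\mu)(1-\tau)}{2c}\sim2g\sqrt{\beta/c}\sim\frac{\epsilon}{\sqrt{1-\zeta}} .
\]

If $\rho=\infty$, choose $\lambda=1$ and $\mu=\epsilon^2$. Only observed labels are returned, so $f_1\le1-1/e$ and $f_0\le B\mu$. The fraction is at least $1/(ec)-\beta\mu\sim\epsilon/(1-\zeta)$.

In all three cases, for small $\epsilon$, the probability that $\pi(S)\ge1-\alpha$ tends to zero as $K\to\infty$. This contradicts Step 4. Hence $\liminf_Kn^*(K,\lceil\rho K\rceil)/K\ge c$, and since $\zeta$ is arbitrary the lower bound follows.\qed

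\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab:lambda} evaluates the selection factor for $\alpha=0.05$. Its entries come from the formula for $\Lambda$ and are not experimental results.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
&$\rho=1$&$\rho=1.1$&$\rho=2$&$\rho=10$&$\rho=\infty$\\
\hline
$\epsilon=0.04$&1.25&1.24&1.17&1.09&1\\
$\epsilon=0.005$&10&7.27&3.46&1.96&1\\
$\epsilon=0.0005$&100&25.2&6.66&2.95&1\\
\hline
\end{tabular}
\caption{The selection factor $\Lambda(\rho,\alpha/\epsilon)$ for $\alpha=0.05$.}
\label{tab:lambda}
\end{table}

The first row uses the parameters of the power flow experiments of \citet{misra}. The output must have mass $0.95$ and is compared with a benchmark of mass $0.99$. At this loose tolerance the size limit hardly changes the factor. In the last row the benchmark has mass $0.9505$. There, ten percent of spare room divides the factor by about four, and doubling the size divides it by about fifteen. For $\rho=2$ we have $\theta(2)\approx1.256$, so Theorem~\ref{thm:sharp} gives an asymptotic cost of $0.796\,K\epsilon^{-1}\log(1/\epsilon)$ samples.

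\section{Conclusion}\label{sec:concl}

The guarantees for learning active sets extend to the size of the learned collection. Ranking by frequency and testing nested prefixes achieves the optimal worst-case sample complexity for every size limit, without knowledge of the complexity of the system. The price of the limit is the single factor $\Lambda$. Two questions remain. One is to obtain finite-sample constants close to those of Theorem~\ref{thm:sharp}. The other is to find the corresponding trade-off when the limit also applies to the memory used during learning, since \emph{SelectMass} keeps a count for every active set it observes.

\end{document}
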